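# ON THE EXACT ACCURACY OF INFERENCE ON DENSITIES WITH JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the sharp counterpart of the Fréchet–Rao–Cramér bound for one-parameter families of densities with finitely many moving jumps. The local asymptotic minimax mean squared error is given by an explicit formula composed of two-point Bayes risks. If $I$ is the Hellinger information, this error lies between $\zeta(3)/8$ and $1/2$ times $(nI)^{-2}$. For symmetric families the lower constant becomes $\zeta(3)/4$, and both constants are then best possible. As an application we obtain the exact accuracy of estimating the threshold at which a Pareto tail passes from one known index to another. For irregularities of other orders we prove a lower bound in terms of the Fisher information of a stable law.

**Key words.** lower bounds, Hellinger distance, discontinuous density, Pitman estimator, Pareto threshold

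## 1. Introduction

A Pareto law is usually fitted only to the observations above a threshold. The simplest model in which the threshold is a parameter is

$$\mathbf P(X>x)=x^{-\alpha}\quad(1\le x\le u),\qquad \mathbf P(X>x)=u^{\alpha_1-\alpha}x^{-\alpha_1}\quad(x>u).\tag{1}$$

Grama and Spokoiny [8] base their choice of the threshold on this model. Novak [13] uses it as the alternative to a Pareto law in his lower bounds for the tail index, the tail constant, and extreme quantiles. The density of (1) jumps at $u$, so the Fréchet–Rao–Cramér inequality says nothing about estimators of $u$.

The substitute proposed in [13, Lemma 1] requires no regularity. Let $d_{\rm H}^2=\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2$ be the squared Hellinger distance between distributions with parameters $\theta_0$ and $\theta_1$. Then the mean squared error (MSE) of any estimator based on $n$ independent observations obeys

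$$\max_{i\in\{0;1\}}\mathbf E_i(\hat\theta_n-\theta_i)^2\ge\tfrac14(\theta_1-\theta_0)^2(1-d_{\rm H}^2)^{2n}.\tag{2}$$

For a density with jumps one has

$$d_{\rm H}^2(P_\theta;P_{\theta+h})\sim I|h|\qquad(h\to0),\tag{3}$$

where $I$ is called the Hellinger information, and (2) gives asymptotically $e^{-2}(2nI)^{-2}\approx0.034\,(nI)^{-2}$. Related inequalities are due to Shemyakin [17], Lin, Martin, and Yang [12], and Takatsu and Kuchibhotla [18]. The order $n^{-2}$ is correct. The question is which constant takes the place of the inverse Fisher information.

The study of densities with jumps goes back to Chernoff and Rubin [3]. Ibragimov and Khasminskii [10, Chap. V] proved, under smoothness conditions between the jumps, that Bayes estimators are asymptotically minimax. Their MSE is asymptotic to $n^{-2}\mathbf E\eta^2$, where

$$\eta=\int tZ_t\,dt\Big/\int Z_t\,dt\tag{4}$$

and $Z$ is a limiting likelihood ratio driven by Poisson processes. The calculation of $\mathbf E\eta^2$ is elementary if the density vanishes on one side of every jump.

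The analogous constant for $Z_t=\exp(w_t-|t|/2)$, where $w$ is a two-sided Wiener process, was reduced to integrals by Golubev [7]. Rubin and Song [16] showed that it equals $16\zeta(3)$, where $\zeta$ is Riemann's function; see also Novikov and Kordzakhia [14].

For a jump between two positive levels, Dachian [4] found the limits of small and large jumps and studied the intermediate range by simulation. Dachian and Negri [5] treated compound Poisson processes. We know of no earlier formula for $\mathbf E\eta^2$ in this range.

This paper gives such a formula for any finite number of jumps of any sizes. It shows that the exact minimax risk is a simple functional of the two-point risks that (2) is designed to bound. For symmetric families it also yields the best possible inequalities between the minimax risk and $I$.

The results are stated in section 2 and proved in section 3.

## 2. Sharp bounds

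Let $X_1,\dots,X_n$ be independent observations with a density $f_t$ on the line, where the real parameter $t$ is close to $\theta$.

We say that the family has *moving jumps at $\theta$* if the following holds. There are points $x_1(t)<\dots<x_r(t)$, differentiable at $t=\theta$, and measurable functions $g_0,\dots,g_r\ge0$, with $g_{k-1}$ and $g_k$ continuous at $x_k(\theta)$. The spliced function

$$g(x,t)=g_k(x)\qquad\big(x_k(t)\le x<x_{k+1}(t)\big),$$

where $x_0=-\infty$ and $x_{r+1}=\infty$, satisfies $g(\cdot,\theta)=f_\theta$ and

$$\int\Big(\sqrt{f_t(x)}-\sqrt{g(x,t)}\Big)^2dx=o(|t-\theta|)\qquad(t\to\theta).\tag{5}$$

Thus, to first order, a change of the parameter only displaces the jumps. In the examples below the left-hand side of (5) is $O((t-\theta)^2)$.

If $x_k'(\theta)\ge0$, put

$$\lambda_k=|x_k'(\theta)|\,g_k(x_k(\theta)),\qquad \mu_k=|x_k'(\theta)|\,g_{k-1}(x_k(\theta)).$$

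If $x_k'(\theta)<0$, interchange the two values. For $0<\operatorname{Re}s<1$ denote

$$\Psi(s)=\sum_{k=1}^r\big((1-s)\lambda_k+s\mu_k-\lambda_k^{1-s}\mu_k^s\big),\qquad I=\Psi(\tfrac12)=\frac12\sum_{k=1}^r\big(\sqrt{\lambda_k}-\sqrt{\mu_k}\big)^2,\tag{6}$$

where $0^s=0$. If $I>0$, then (3) follows from (5).

Let $N_1,\dots,N_r$ be independent Poisson processes on the line, $N_k$ having intensity $\mu_k$ on $(-\infty;0)$ and $\lambda_k$ on $(0;\infty)$. The process in (4) is given for $t\ge0$ by

$$Z_t=\prod_ke^{(\lambda_k-\mu_k)t}\Big(\frac{\mu_k}{\lambda_k}\Big)^{N_k(0;t]},\qquad Z_{-t}=\prod_ke^{(\mu_k-\lambda_k)t}\Big(\frac{\lambda_k}{\mu_k}\Big)^{N_k[-t;0)},\tag{7}$$

where a power with exponent $0$ equals $1$.

Throughout the paper $0<p<1$ and $q=1-p$. Put

$$\beta(p)=\int_0^\infty\mathbf E\,\frac{pqZ_t}{p+qZ_t}\,dt.\tag{8}$$

The integrand is a two-point risk. It is the limiting Bayes MSE for estimating the indicator of the second alternative when $\theta$ and $\theta+t/n$ have prior weights $p$ and $q$.

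Given a loss function $W$, the local asymptotic minimax risk is

$$M(W)=\lim_{T\to\infty}\lim_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{|t|\le T}\mathbf E_{\theta+t/n}W\big(n(\hat\theta_n-\theta)-t\big).\tag{9}$$

We write $M_2$ for $W(x)=x^2$ and $M_1$ for $W(x)=|x|$. Denote $W_p(x)=\max\{px;-qx\}$, so that $M_1=2M(W_{1/2})$.

**THEOREM 1.** *Suppose that the family has moving jumps at $\theta$ and $I>0$. Then the limits in (9) exist for $W_p$ and for the quadratic loss, and*

$$M(W_p)=\beta(p),\tag{10}$$

$$M_2=\mathbf E\eta^2=2\int_0^1\big(\beta(p)-p\beta'(p)\big)\big(\beta(1-p)+p\beta'(1-p)\big)\frac{dp}p.\tag{11}$$

*In terms of the elementary function*

$$\varphi(\tau)=\frac1{\Psi(\frac12+i\tau)\cosh\pi\tau}\tag{12}$$

*we have*

$$\beta(p)=\frac12\int_{\mathbb R}p^{1/2-i\tau}q^{1/2+i\tau}\varphi(\tau)\,d\tau,\tag{13}$$

$$M_2=\frac\pi2\int_{\mathbb R}\Big(\tau^2+\frac14\Big)\varphi^2(\tau)\,d\tau+\frac\pi4\iint_{\mathbb R^2}\frac{\tau-\sigma}{\sinh\pi(\tau-\sigma)}\,\varphi(\tau)\varphi(\sigma)\,d\tau\,d\sigma.\tag{14}$$

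In particular, the maximal MSE of any estimator over a neighborhood of $\theta$ is at least $(M_2+o(1))n^{-2}$. The estimators in (9) may depend on $\theta$ and $T$. Under the conditions of [10, Chap. V] the same value is attained by Bayes estimators, which depend on neither.

For example, consider the distribution functions $(y/c)^\alpha$, $0<y\le c$, from [13], with $\alpha$ known and $\theta=\log c$. Here $Z_t=e^{-\alpha t}$ for $t\ge0$ and $\beta(p)=-\alpha^{-1}p\log p$. Formula (11) gives the classical value $M_2=\alpha^{-2}$, that is, $I^2M_2=1/4$.

In a regular family the minimax risk is a function of the Fisher information. The next theorem shows to what extent this survives in the presence of jumps. We call a family *symmetric* if $\Psi(s)\equiv\Psi(1-s)$. This is the case for the shifts of an even density, whose jumps come in pairs $(\lambda,\mu)$, $(\mu,\lambda)$.

**THEOREM 2.** *Under the assumptions of Theorem 1,*

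$$\frac{\zeta(3)}8\le I^2M_2\le\frac12.\tag{15}$$

*If the family is symmetric, then*

$$\frac{\zeta(3)}4\le I^2M_2\le\frac12,\qquad\frac{\log2}2\le IM_1\le\frac12,\tag{16}$$

*and none of the four constants in (16) can be improved. There are nonsymmetric families with $I^2M_2<1/4$.*

The upper bounds are attained by the uniform distribution on $[\theta;\theta+1]$. The lower bounds in (16) are approached as the jumps become small; $\zeta(3)/4\approx0.3005$ is the Rubin–Song constant in the present normalization. By (15), the true risk exceeds the bound obtained from (2) by a factor between $4.4$ and $14.8$.

The last assertion of Theorem 2 shows that the uniform distribution on $[0;\theta]$ is not the easiest family with a given $I$. We have not found the best lower constant in (15).

We now return to the threshold problem.

**COROLLARY.** *In model (1) let the indices $\alpha\ne\alpha_1$ be positive and known, and let $\theta=\log u>0$. Then $M_2=u^{2\alpha}K$, where $K$ is the right-hand side of (14) computed with*

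$$\Psi(s)=(1-s)\alpha_1+s\alpha-\alpha_1^{1-s}\alpha^s.$$

*The quantity $(\sqrt\alpha-\sqrt{\alpha_1})^4K$ lies in $[\zeta(3)/2;2]$ and tends to $\zeta(3)$ as $\alpha_1/\alpha\to1$.*

The minimax MSE for $\log u$ is thus $K/m^2$, where $m=nu^{-\alpha}$ is the expected number of exceedances. The limit in the corollary agrees with [4]. The logarithm of the tail constant in (1) equals $(\alpha_1-\alpha)\theta$, so its minimax MSE is $(\alpha_1-\alpha)^2K/m^2$. If the indices are unknown, these values remain lower bounds.

For irregularities other than jumps we obtain a lower bound only. Let $J_\nu$ denote the Fisher information for location of the stable law with characteristic function $\exp(-|t|^\nu)$. It is finite; see, e.g., [2].

**THEOREM 3.** *Let $0<\nu\le2$ and $I>0$. Suppose that a family $\{P_t\}$ on an arbitrary sample space obeys*

$$d_{\rm H}^2(P_{\theta+u};P_{\theta+v})=I|u-v|^\nu+o(|u|^\nu+|v|^\nu)\qquad(u,v\to0).\tag{17}$$

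*Put $\delta_n=(nI)^{-1/\nu}$. Then*

$$\lim_{T\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{|t|\le T}\mathbf E_{\theta+t\delta_n}\Big(\frac{\hat\theta_n-\theta}{\delta_n}-t\Big)^2\ge\frac{J_\nu}4.\tag{18}$$

In a regular family $\nu=2$, $J_2=1/2$, and $8I$ is the Fisher information, so (18) is the asymptotic Fréchet–Rao–Cramér bound. Since $J_1=1/2$, every family obeying (17) with $\nu=1$ has asymptotic minimax MSE at least $(nI)^{-2}/8$.

## 3. Proofs

The main step is the following calculation, which is valid for general Lévy processes. Denote

$$A=\int_0^\infty Z_t\,dt,\qquad A_-=\int_0^\infty Z_{-t}\,dt,\qquad B=\int_0^\infty tZ_t\,dt.$$

**LEMMA 1.** *Let $\{Z_t\}_{t\ge0}$ and $\{Z_{-t}\}_{t\ge0}$ be independent exponentials of Lévy processes, possibly killed, with $Z=0$ after the killing time. Suppose that $\mathbf EZ_t\le1$ for all real $t$ and*

$$\mathbf EZ_t^s=\mathbf EZ_{-t}^{1-s}=e^{-t\Psi(s)}\qquad(t\ge0,\ \operatorname{Re}s=\tfrac12)\tag{19}$$

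*for a function $\Psi$ with $I=\Psi(1/2)>0$. Define $\beta$ and $\varphi$ by (8) and (12). Then (13) holds,*

$$\mathbf E\min\{pA_-;qA\}=\beta(p),$$

*and $2\,\mathbf E\,A_-B/(A+A_-)$ equals the right-hand sides of both (11) and (14).*

*Proof of Lemma 1.* In this proof $s=1/2+i\tau$ with $\tau$ real. We write $\hat h(\tau)=\int e^{i\tau l}h(l)\,dl$, and similarly for finite measures.

By (19), the measure

$$V(dx)=\int_0^\infty\mathbf E\{Z_t^{1/2};\ \log Z_t\in dx\}\,dt$$

has mass $1/I$ and transform $\hat V(\tau)=1/\Psi(s)$. Put

$$\gamma(l)=\int\frac{V(dx)}{2\cosh((l-x)/2)}.$$

The functions $\gamma$ and $\gamma'$ are bounded and integrable. The transform of $1/(2\cosh(l/2))$ is $\pi/\cosh\pi\tau$, so $\hat\gamma=\pi\varphi$.

We link the variables $l$ and $p$ by $p=1/(1+e^{-l})$. Then $dp=pq\,dl$ and

$$\beta(p)=pq\int\frac{e^{x/2}}{p+qe^x}\,V(dx)=\sqrt{pq}\,\gamma(l).\tag{20}$$

Fourier inversion gives (13).

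*Step 1: three identities.* Splitting the half-line into unit intervals and using $\mathbf E(\int_0^1Z_t\,dt)^{1/2}\le1$, we get

$$\mathbf E\Big(\int_0^\infty(1+t^2)Z_t\,dt\Big)^{1/2}\le\sum_{j\ge0}(j+2)e^{-jI}<\infty.\tag{21}$$

The same holds for $Z_{-t}$. Let $\kappa\le\infty$ be the killing time of $\{Z_t\}_{t\ge0}$, and put

$$A_t=\int_t^\infty Z_v\,dv,\qquad B_t=\int_t^\infty A_v\,dv.$$

Then $A_0=A$ and $B_0=B$. The triple $(Z_t,A_t,B_t)$ is distributed as $Z_t\cdot(1,\tilde A,\tilde B)$, where $(\tilde A,\tilde B)$ is a copy of $(A,B)$ independent of $Z_t$. In particular,

$$\mathbf E\int_0^\infty A_t^{1/2}dt=I^{-1}\mathbf EA^{1/2}<\infty.$$

For $t<\kappa$ we have $A_t>0$. As $t\uparrow\kappa$, we have $A_t\to0$ and $B_tA_t^{-1/2}\le\int_t^\kappa A_v^{1/2}dv\to0$. Integrating the derivatives of $A_t^s$ and $B_tA_t^{s-1}$ therefore yields

$$A^s=s\int_0^\kappa Z_tA_t^{s-1}dt,\qquad BA^{s-1}+(1-s)\int_0^\kappa Z_tB_tA_t^{s-2}dt=\int_0^\kappa A_t^s\,dt.$$

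At $s=1/2$ all the terms are positive. Taking expectations shows that $A^{-1/2}$, $BA^{-1/2}$, and $BA^{-3/2}$ are integrable. Fubini's theorem now applies for every $\tau$ and gives

$$\mathbf EA^s=\frac{s}{\Psi(s)}\mathbf EA^{s-1},\qquad\mathbf EA_-^{1-s}=\frac{1-s}{\Psi(s)}\mathbf EA_-^{-s},\tag{22}$$

$$\mathbf EBA^{s-1}+\frac{1-s}{\Psi(s)}\mathbf EBA^{s-2}=\frac1{\Psi(s)}\mathbf EA^s.\tag{23}$$

The second identity in (22) is the first one applied to $Z_{-t}$ with exponent $1-s$. Both are instances of the known moment recursion for exponential functionals [1]. We do not solve these recursions. Instead, we use the fact that the same $\Psi(s)$ appears on both half-lines.

*Step 2: the law of $L=\log(A/A_-)$.* By (22) and independence,

$$s^{-1}\mathbf Ee^{sL}=(1-s)^{-1}\mathbf Ee^{(s-1)L}.$$

The two sides are the transforms of the integrable functions $e^{l/2}\mathbf P(L>l)$ and $e^{-l/2}\mathbf P(L\le l)$. These functions must coincide, whence $\mathbf P(L>l)=1/(1+e^l)$ and

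$$\mathbf Ee^{sL}=\frac{\pi s}{\cosh\pi\tau}.\tag{24}$$

(Statistically, this is the exact coverage of Pitman's intervals [15].)

*Step 3: the linear loss.* For $x,y>0$,

$$\min\{x;y\}=\frac1{2\pi}\int\frac{x^sy^{1-s}}{s(1-s)}\,d\tau.$$

By (22) and (24), $\mathbf EA^sA_-^{1-s}=\pi s(1-s)\varphi(\tau)$. Hence $\mathbf E\min\{qA;pA_-\}$ equals the right-hand side of (13).

*Step 4: the quadratic loss.* Introduce the measure

$$m(dl)=\mathbf E\{(B/A)e^{L/2};\ L\in dl\}.$$

By Step 1, the measures $m$ and $e^{-l}m$ are finite. Their transforms are $\mathbf EBA^{s-1}\,\mathbf EA_-^{-s}$ and $\mathbf EBA^{s-2}\,\mathbf EA_-^{1-s}$, respectively.

Multiply (23) by $\mathbf EA_-^{-s}$ and use (22) and (24). We find that the transform of $(1+e^{-l})m$ equals $s\hat\gamma(\tau)$, which is the transform of $\gamma/2-\gamma'$. Thus

$$m(dl)=p\,(\gamma/2-\gamma')(l)\,dl.\tag{25}$$

Next,

$$\frac{2A_-}{A+A_-}=\frac{e^{-L/2}}{\cosh(L/2)}=\int\frac{e^{(s-1)L}}{\cosh\pi\tau}\,d\tau.$$

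Multiply by $B$, take expectations, and apply (22) once more:

$$Q:=2\,\mathbf E\frac{A_-B}{A+A_-}=\int\frac{\mathbf EBA^{s-1}\,\mathbf EA_-^{1-s}}{\cosh\pi\tau}\,d\tau=\frac1\pi\int\hat m(\tau)(1-s)\hat\gamma(\tau)\,d\tau.$$

Since $(1-s)\hat\gamma$ is the transform of $\gamma/2+\gamma'$, Fourier inversion and (25) give

$$Q=2\int p\,(\gamma/2-\gamma')(l)\,(\gamma/2+\gamma')(-l)\,dl.\tag{26}$$

Differentiating (20), we get

$$(\gamma/2-\gamma')(l)=\sqrt{q/p}\,\big(\beta(p)-p\beta'(p)\big),\qquad(\gamma/2+\gamma')(-l)=\sqrt{q/p}\,\big(\beta(q)+p\beta'(q)\big).$$

Hence (26) is the right-hand side of (11).

To obtain (14), write the product of the two brackets in (26) as

$$\Big[\tfrac14\gamma(l)\gamma(-l)-\gamma'(l)\gamma'(-l)\Big]-\frac12\frac d{dl}\big(\gamma(l)\gamma(-l)\big).$$

The first term is even in $l$, so its factor $2p$ may be replaced by $1$. Integrating the second term by parts, we obtain

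$$Q=\int\Big[\tfrac14\gamma(l)\gamma(-l)-\gamma'(l)\gamma'(-l)\Big]dl+\int pq\,\gamma(l)\gamma(-l)\,dl.$$

The first integral equals $(2\pi)^{-1}\int(\frac14+\tau^2)\hat\gamma^2d\tau$. In the second one substitute $\gamma(l)=\frac12\int e^{-i\tau l}\varphi(\tau)\,d\tau$ and use $\int pq\,e^{ixl}dl=\pi x/\sinh\pi x$. This gives the right-hand side of (14). The proof of Lemma 1 is complete.

We now introduce the *Poisson experiment*. Under $\mathbb P_t$, $t\in\mathbb R$, one observes independent Poisson processes $N=(N_1,\dots,N_r)$, where $N_k$ has intensity $\mu_k$ on $(-\infty;t)$ and $\lambda_k$ on $(t;\infty)$. Under $\mathbb P_0$, the variable $Z_t$ in (7) is the density of the absolutely continuous part of $\mathbb P_t$. The generating function of the Poisson law shows that (19) holds with $\Psi$ from (6). Hence Lemma 1 applies if $I>0$.

The next lemma adapts the classical argument for the minimaxity of Pitman's estimator [6], [15]. Shift invariance was used in a similar way for the Wiener case in [7], [14].

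**LEMMA 2.** *Let $I>0$. As $T\to\infty$, the minimax risk over $|t|\le T$ in the Poisson experiment tends to $\mathbf E\min\{pA_-;qA\}$ for the loss $W_p$, and to $\mathbf E\eta^2=2\,\mathbf E\,A_-B/(A+A_-)$ for the quadratic loss.*

*Proof of Lemma 2.* Consider the values of the parameter under which no observed point lies in a region of zero intensity. They form an interval. Let $\rho$ be the probability density that vanishes outside this interval and satisfies

$$\frac{\rho(v)}{\rho(u)}=\prod_ke^{(\lambda_k-\mu_k)(v-u)}\Big(\frac{\mu_k}{\lambda_k}\Big)^{N_k(u;v]}$$

for $u<v$ in its interior. By (21), under each $\mathbb P_t$ the density $\rho$ is almost surely well defined, has a finite second moment, and is positive at $t$. It shifts together with $N$. Under $\mathbb P_0$ it equals $Z_u/(A+A_-)$ for almost all $u$.

The restriction of $\mathbb P_u$ to $\{\rho(t)>0\}$ has density $\rho(u)/\rho(t)$ with respect to $\mathbb P_t$. Therefore

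$$\rho(u)\,d\mathbb P_t=\rho(t)\,d\mathbb P_u.\tag{27}$$

Let $G(N,t)\ge0$ be invariant under joint shifts of $N$ and $t$. By (27),

$$\mathbb E_0\int G(N,u)\rho(u)\,du=\int\mathbb E_u\,G(N,u)\rho(0)\,du=\int\mathbb E_0\,G(N,0)\rho(-u)\,du=\mathbb E_0G(N,0).\tag{28}$$

Denote

$$R=\mathbb E_0\min_d\int W(d-u)\rho(u)\,du.$$

The minimizer $d^*$ is a quantile or the mean of $\rho$, and it shifts together with $N$. By (28) with $G=W(d^*-t)$, its risk equals $R$ at every $t$. For the quadratic loss this also shows that $R=\mathbf E\eta^2$.

For any estimator $d$ and $0<S<T$, (27) gives

$$\int_{-T}^T\mathbb E_tW(d-t)\,dt=\int_{\mathbb R}\mathbb E_u\int_{-T}^TW(d-t)\rho(t)\,dt\,du\ge2(T-S)R_S,$$

where

$$R_S=\mathbb E_0\min_d\int_{-S}^SW(d-t)\rho(t)\,dt.$$

The functions of $d$ minimized here are continuous, tend to infinity with $|d|$, and increase with $S$. Hence $R_S\uparrow R$, and the minimax risk tends to $R$.

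It remains to evaluate $R$. Let $F$ be the distribution function of $\rho$. The minimum in the definition of $R$ equals $\int H(u)\,du$, where

$$H(u)=\min\{pF(u);q(1-F(u))\}\qquad\text{or}\qquad H(u)=2F(u)\int_u^\infty(1-F(v))\,dv$$

for the two losses, respectively. In both cases $H$ vanishes outside the interval on which $\rho>0$. Applying (28) to $G=H(t)/\rho(t)$, with $0/0=0$, we get $R=\mathbb E_0H(0)/\rho(0)$. Finally,

$$\rho(0)=\frac1{A+A_-},\qquad F(0)=\frac{A_-}{A+A_-},\qquad\int_0^\infty(1-F(v))\,dv=\frac B{A+A_-}.$$

The proof of Lemma 2 is complete.

*Proof of Theorem 1.* In view of Lemmas 1 and 2, it suffices to show that for each fixed $T$ the minimax risk in (9) converges to that of the Poisson experiment over $|t|\le T$.

For each $k$ with $x_k'(\theta)\ne0$ consider the window

$$\{x_k(\theta)+x_k'(\theta)v/n:\ |v|\le T\}.$$

The windows are disjoint for large $n$. On the $k$th window define $h_{n,t}$ to be $\mu_k/|x_k'(\theta)|$ if $v<t$ and $\lambda_k/|x_k'(\theta)|$ otherwise. Outside the windows put $h_{n,t}=f_\theta$.

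The estimates below are uniform in $|t|\le T$. The functions $h_{n,t}$ and $g(\cdot,\theta+t/n)$ differ by $o(1)$ on a set of length $O(1/n)$, by $O(1)$ on a set of length $o(1/n)$, and agree elsewhere. Moreover, $c_{n,t}=\int h_{n,t}=1+O(1/n)$. Together with (5), this gives

$$d_{\rm H}^2\big(f_{\theta+t/n};\,h_{n,t}/c_{n,t}\big)=o(1/n).$$

The total variation distance between the two laws of the sample therefore tends to zero.

Under the density $h_{n,t}/c_{n,t}$, the conditional law of an observation outside the windows does not depend on $t$. Hence the set of pairs $(k,v)$ describing the observations inside the windows is sufficient. The number of these pairs is binomial with success probability $O(1/n)$. Given this number, the pairs are independent with a density proportional to $\mu_k$ for $v<t$ and to $\lambda_k$ for $v>t$.

By Poisson approximation of the binomial law, this sufficient statistic converges in total variation to the restriction of $N$ to $[-T;T]$ under $\mathbb P_t$. That restriction is sufficient in the Poisson experiment with $|t|\le T$.

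The losses are convex, so estimators may be taken to be functions of the sufficient statistics. Estimators of $t$ may also be confined to $[-T;T]$, which makes the losses bounded. The minimax risks thus converge. The proof is complete.

*Proof of Theorem 2.* We first evaluate (13) and (14) in two cases covered by Lemma 1, both with $I=1$.

(a) If $\Psi\equiv1$, then $\varphi(\tau)=1/\cosh\pi\tau$ and $\beta(p)=pq$. Both brackets in (11) equal $p^2$. Hence (14) equals $1/2$, and $2\beta(1/2)=1/2$. This is the case of the uniform distribution on $[\theta;\theta+1]$.

(b) If $\Psi(s)=4s(1-s)$, which corresponds to $Z_t=\exp(\sqrt8\,w_t-4|t|)$, then

$$\varphi(\tau)=\frac1{(1+4\tau^2)\cosh\pi\tau},\qquad V(dx)=\tfrac14e^{-|x|/2}dx.$$

By (20), $\beta(p)=-(p\log p+q\log q)/4$. Both brackets in (11) equal $-\frac14\log q$. Hence (14) equals

$$\frac18\int_0^1\frac{\log^2(1-p)}p\,dp=\frac{\zeta(3)}4,$$

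and $2\beta(1/2)=(\log2)/2$.

Now take any family with moving jumps. Put $y_k=\log(\mu_k/\lambda_k)$ and let the sums below run over $k$ with $\lambda_k\mu_k>0$. Then

$$\operatorname{Re}\Psi(\tfrac12+i\tau)=I+\sum\sqrt{\lambda_k\mu_k}\,(1-\cos\tau y_k),$$

$$I\ge\sum\sqrt{\lambda_k\mu_k}\,\big(\cosh(y_k/2)-1\big)\ge\frac18\sum\sqrt{\lambda_k\mu_k}\,y_k^2.$$

Consequently,

$$I\le\operatorname{Re}\Psi(\tfrac12+i\tau)\le I(1+4\tau^2).\tag{29}$$

The weights in (14) are positive, and $M_1=\int\varphi$. By (29), $I|\varphi(\tau)|\le1/\cosh\pi\tau$, so the upper bounds follow from (a).

For a symmetric family $\Psi(\frac12+i\tau)$ is real. Then (29) shows that $I\varphi$ is at least the positive function $\varphi$ of case (b). This proves the lower bounds in (16).

If all $\lambda_k\mu_k>0$ and $\max_k|y_k|\to0$, Taylor's formula gives $\Psi(s)/I\to4s(1-s)$ for each $s$. By dominated convergence,

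$$I^2M_2\to\zeta(3)/4,\qquad IM_1\to(\log2)/2.\tag{30}$$

This applies to the shifts of the even density proportional to $(1+\varepsilon\mathbf 1\{|x|<1\})e^{-x^2/2}$ as $\varepsilon\to0$. Together with (a), it shows that (16) is sharp.

For the lower bound in (15) we average two independent Pitman estimators, as in [11]. Add to the Poisson experiment an independent one, with the same parameter, in which $\lambda_k$ and $\mu_k$ are interchanged. The combined experiment is symmetric and has information $2I$. By Lemmas 1 and 2 and the bound just proved, its minimax risk is at least $\zeta(3)/(16I^2)$.

The added experiment is the mirror image of the original one, so the error of its estimator $d^*$ is distributed as $-\eta$. The average of the two estimators $d^*$ has constant risk $\frac12\operatorname{Var}\eta\le M_2/2$. Hence $M_2\ge\zeta(3)/(8I^2)$.

Finally, consider a single moving jump with $\lambda/\mu=\varepsilon$, as in model (1) with $\alpha_1/\alpha=\varepsilon$. The product $I^2M_2$ does not change when $\Psi$ is multiplied by a positive constant, so we may take

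$$\Psi(s)=s+(1-s)\varepsilon-\varepsilon^{1-s}.$$

Since $\operatorname{Re}\Psi(s)\ge\Psi(\operatorname{Re}s)>0$, the function $\varphi$ is analytic and decays exponentially in the strip $0\le\operatorname{Im}\tau\le1/4$. We may thus move all the lines of integration in (14) to the upper edge of this strip, where $\operatorname{Re}s=1/4$.

On that line $\Psi(s)=s(1+O(\varepsilon^{3/4}))$ uniformly. For $\Psi(s)=s$ the value of (14) is $1$, by the example after Theorem 1. Hence

$$I^2M_2=\tfrac14(1-\sqrt\varepsilon)^4\big(1+O(\varepsilon^{3/4})\big),$$

which is less than $1/4$ for small $\varepsilon>0$. The proof is complete.

*Proof of the Corollary.* When the parameter equals $t$, the density of $\log X$ is $\alpha e^{-\alpha y}$ for $0<y<t$ and $\alpha_1e^{(\alpha_1-\alpha)t-\alpha_1y}$ for $y>t$. Take $x_1(t)=0$, $x_2(t)=t$, and

$$g_0=0,\qquad g_1(y)=\alpha e^{-\alpha y},\qquad g_2(y)=\alpha_1e^{(\alpha_1-\alpha)\theta-\alpha_1y}.$$

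The left-hand side of (5) is $O((t-\theta)^2)$. We have $\lambda_1=\mu_1=0$, $\lambda_2=\alpha_1u^{-\alpha}$, and $\mu_2=\alpha u^{-\alpha}$. The assertions follow from (14), (15), and the argument leading to (30).

*Proof of Theorem 3.* We optimize the Weiss–Weinstein inequality [19] over its test points. The spectral form of the answer is suggested by Holevo's theory of estimating the shift of a pure state [9, Chap. IV].

Let $Y$ have characteristic function $\exp(-|t|^\nu)$ and density $g$. Fix $\varepsilon>0$ and a nonzero polynomial

$$\psi(y)=\sum_{j=1}^ma_j\sin(j\varepsilon y)$$

with real coefficients. For integers $|i|\le D$ let $\xi_i$ be the square root of the density of the sample under the parameter $\theta+i\varepsilon\delta_n$, with respect to a common dominating measure. Put $\xi_i=0$ for $|i|>D$, and

$$r_j=\frac1{2D+1}\sum_i\int\xi_i\xi_{i+j},\qquad\chi_i=\sum_{j=1}^ma_j(\xi_{i+j}-\xi_{i-j}).$$

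By (17), $r_j\to\exp(-|j\varepsilon|^\nu)=\mathbf E\cos(j\varepsilon Y)$ as $n\to\infty$ and then $D\to\infty$.

Let $d=(\hat\theta_n-\theta)/\delta_n$. We may assume that its MSE is finite at the chosen points. Shifting the index of summation, we obtain

$$\frac1{2D+1}\sum_i\int(d-i\varepsilon)\xi_i\chi_i=\sum_ja_j\,j\varepsilon\,r_j\to\mathbf E\psi'(Y),$$

$$\frac1{2D+1}\sum_i\int\chi_i^2=2\sum_{j,k}a_ja_k(r_{j-k}-r_{j+k})\to4\,\mathbf E\psi^2(Y).$$

Neither expression depends on the estimator. The maximal risk over $|t|\le D\varepsilon$ is at least the average $(2D+1)^{-1}\sum_i\int(d-i\varepsilon)^2\xi_i^2$. By the Cauchy–Bunyakovskiy inequality, the left-hand side of (18) is therefore at least

$$\frac{(\mathbf E\psi'(Y))^2}{4\,\mathbf E\psi^2(Y)}=\frac{\big(\int\psi\,(g'/g)\,g\big)^2}{4\int\psi^2g}.\tag{31}$$

The polynomials $\psi$ with rational $\varepsilon$ are dense among the odd functions in $L^2(g)$. Indeed, if an odd $h\in L^2(g)$ is orthogonal to all of them, then the Fourier transform of $hg$ vanishes at the rationals and hence everywhere. The function $g'/g$ is odd and has squared norm $J_\nu$ in $L^2(g)$. Thus the supremum of (31) equals $J_\nu/4$. The proof is complete.
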